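# Sharp Identifiability Limits for Censored Co-Clustering with Tied Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a known Type I censoring design, the censored Gaussian latent block model is identifiable from a $2\times2$ matrix if all blocks have different distributions. We determine how far this condition can be relaxed. The class numbers $(K,L)$ are known, the class proportions are positive, no two row classes or column classes have the same profile, and each Gaussian distribution is shared by at most $r$ blocks. We show that an $n\times m$ matrix identifies the model for all class numbers if and only if $r\le3$ and $\min(n,m)\ge r+1$. Thus three tied blocks can be tolerated at a fixed matrix size, and four cannot. For $r=4,5$ and $K=L$, the smallest identifying square matrix has side $K/2+O(1)$. When ties and the number of row classes are unrestricted, $L\ge3$, and the rows are sufficiently numerous, exactly $L(L+1)/2$ columns are needed. The lower bounds are explicit and also hold without censoring.

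## 1 Introduction

In a panel of assays, a group of analytes may respond in a few groups of samples and stay at a common baseline in the others. A latent block model (Govaert and Nadif, 2003) for such data has tied blocks, that is, different pairs of row and column classes with the same distribution. Fang, Liu, and Zhang (2026) proposed the censored Gaussian latent block model (CGLBM) for measurements subject to detection limits. Their Corollary 1 identifies it from two rows and two columns, whatever the class numbers. It assumes that there are no ties, so that each Gaussian component names one block. This leaves open how many ties such a guarantee can accommodate.

Earlier results either exclude ties or use sizes that grow with the class numbers. For parametric weighted graphs, Allman, Matias, and Rhodes (2011) showed that three nodes suffice when all block parameters differ. They also showed that identifying the proportions of a $Q$-class affiliation model, which has only two block distributions, takes $Q$ nodes. Keribin et al. (2015) identified the binary latent block model from $2L-1$ rows and $2K-1$ columns when the classes have distinct marginal success probabilities. Grzesik, Král', and Pikhurko (2024) identified every $q$-class stochastic block model, $q\ge2$, from $4q^2-q$ nodes. Dharmawan and Chin (2026) studied nonidentifiability from small subgraphs in a different latent structure model. To our knowledge, the effect of the number of blocks sharing a distribution has not been determined.

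We study this number, the tie multiplicity, for known class numbers, positive proportions, and distinct class profiles. First, we find every multiplicity and matrix size for which CGLBM is identifiable for all class numbers. The smallest sizes for multiplicities one, two, and three are $2\times2$, $3\times3$, and $4\times4$, and no size suffices for multiplicity four. Second, for multiplicities four and five and $K=L$, we find the smallest square size up to an additive constant. Third, for unrestricted ties and $K,L\ge3$, we show that $K(K+1)/2$ rows and $L(L+1)/2$ columns suffice. Neither number can be lowered by one uniformly in the other class number, however large the other dimension of the matrix is.

Several of our tools come from other fields. The example with multiplicity four uses the parity twist of Cai, Fürer, and Immerman (1992) on a cycle. The Weisfeiler–Leman algorithm also has a threshold between three and four (see Fuhlbrück, Köbler, and Verbitsky, 2021). That threshold counts equally colored vertices, whereas ours counts blocks and arises from groups of only two classes. The examples with multiplicities two and three use the known ambiguity of low-order correlations on cyclic groups (Grünbaum and Moore, 1995). The quadratic threshold builds on the degree bound for permutation invariants of Göbel (1995) and its extremal example, the Vandermonde determinant.

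Section 2 describes the model and reduces identifiability to a discrete problem. Section 3 states the results and constructs the examples, and Section 4 discusses their scope. The Supplementary Appendix contains the proofs.

## 2 Censored Gaussian latent block model with ties

### 2.1 Latent classes and reports

Write $[q]=\{1,\ldots,q\}$. The row labels $Z_1,\ldots,Z_n\in[K]$ and column labels $W_1,\ldots,W_m\in[L]$ are independent, with distributions $\pi$ and $\rho$. Given the labels, the measurements are independent and
$$Y_{ij}\sim\mathcal N(\mu_{Z_iW_j},\sigma^2_{Z_iW_j}),$$
with positive variances. We call $A_{k\ell}=(\mu_{k\ell},\sigma^2_{k\ell})$ the *color* of block $(k,\ell)$. The parameter is $\theta=(\pi,\rho,A)$, where $A$ is the $K\times L$ array of colors. The analyst observes the reports $D_{ij}=R_{ij}(Y_{ij})$, whose joint law is $\mathbb P_\theta^{\mathbf D}$.

We keep the first two assumptions of Fang et al. (2026).

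**Assumption 1 (Type I censoring design).** The rules $R_{ij}$ are measurable, known, and fixed in advance. Each has a nonempty open interval $I_{ij}$ on which $R_{ij}(y)=y$ and outside of which $R_{ij}(y)\notin I_{ij}$.

**Assumption 2 (Positive class proportions).** Every $\pi_k$ and every $\rho_\ell$ is positive.

### 2.2 Tie multiplicity and the color matrix

We replace their assumption of pairwise distinct blocks by a weaker one.

**Assumption 3 (Distinct class profiles).** The rows of $A$ are pairwise distinct, and so are its columns.

This condition is necessary for identifiability. If two classes have the same profile, the data law depends on their proportions only through their sum.

For $r\in\{1,2,\ldots,\infty\}$, let $\Theta_r(K,L)$ contain the parameter values that satisfy Assumptions 2 and 3 and use each color in at most $r$ blocks. Write $\theta\sim\tilde\theta$ if there are permutations $s$ of $[K]$ and $t$ of $[L]$ with
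$$\tilde\pi_{s(k)}=\pi_k,\qquad \tilde\rho_{t(\ell)}=\rho_\ell,\qquad \tilde A_{s(k)t(\ell)}=A_{k\ell}\qquad\text{for all }k,\ell.$$
The set $\Theta_r(K,L)$ is *identifiable at size $n\times m$* if any two of its elements with the same report law are equivalent.

The *color matrix* is the unobserved $n\times m$ matrix $\mathbf C=(A_{Z_iW_j})$.

**Lemma 1 (Reduction to the color matrix).** *Under Assumption 1, two parameter values with the same class numbers have the same report law if and only if they give the same law to $\mathbf C$.*

Section A.1 derives this from the reporting equivalence of Fang et al. (2026). In the examples we may therefore use abstract symbols as colors. Any assignment of different Gaussian distributions to different symbols is allowed, including unit variances with widely separated means.

## 3 Identifiability and matrix size

### 3.1 Sizes that do not depend on the class numbers

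**Proposition 1 (Identifiability at a fixed size).** *Fix $r$, $n$, $m$, and a design satisfying Assumption 1. Then $\Theta_r(K,L)$ is identifiable at size $n\times m$ for every $(K,L)$ if and only if*
$$r\le3\qquad\text{and}\qquad\min(n,m)\ge r+1.$$

Sufficiency for $r=1$ is Corollary 1 of Fang et al. (2026). For $r\le3$, a color that occurs twice in one row of $A$ cannot occur twice in another, so it singles out that row. A row without a repeated color instead tells all the columns apart. The proof in Section A.3 combines these two observations.

The lower bounds for $r=2,3$ need only a few classes.

**Example 1 (Cyclic blocks).** Let the row classes be the residues modulo $r+1$, with equal proportions. Let the column classes be $0,\ldots,r-1$, and give block $(k,\ell)$ the color $k+\ell$ modulo $r+1$. Take
$$\rho=(\tfrac13,\tfrac23)\quad\text{if }r=2,\qquad \rho=(\tfrac16,\tfrac12,\tfrac13)\quad\text{if }r=3.$$
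Reversing $\rho$ gives an inequivalent parameter value with the same report law on $r$ columns and any number of rows.

### 3.2 Four or five tied blocks

Four tied blocks can fill a $2\times2$ subarray. A pair of row classes and a pair of column classes can then meet without either pair being told apart.

**Example 2 (Twisted cycle).** Let $K=L\ge4$ and $q=\lfloor K/2\rfloor$. The row classes are pairs $(i,x)$ and the column classes are pairs $(j,y)$, with group indices $i,j\in\mathbb Z_q$ and bits $x,y\in\mathbb Z_2$. For $\varepsilon\in\mathbb Z_2$, set
$$A^\varepsilon_{(i,x),(j,y)}=\begin{cases}\bigl(i,\,j,\,x+y+\varepsilon\,\mathbb I\{i=j=0\}\bigr),&j\in\{i,i+1\},\\ (i,\,j,\,*),&\text{otherwise.}\end{cases}$$
If $K$ is odd, add one row class and one column class with group index $\infty$, and color their blocks by the second line. All class proportions equal $1/K$.

**Proposition 2 (Linear growth at multiplicities four and five).** *Suppose Assumption 1 holds.*

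*(a) The two parameter values of Example 2 belong to $\Theta_4(K,K)$ and are inequivalent. They have the same report law whenever $\min(n,m)<\lfloor K/2\rfloor$.*

*(b) For all $K,L$, the set $\Theta_5(K,L)$ is identifiable whenever $n\ge K/2+61$ and $m\ge L/2+61$.*

For $r=4,5$ and $K=L$, the smallest identifying square matrix therefore has side $K/2+O(1)$. Section A.4 contains the proof.

Example 2 also has a consequence when there are no exact ties. Use unit variances and move each mean by at most $\eta$ so that all blocks become distinct. The model is then identifiable at size $2\times2$. As $\eta\to0$, the two parameter values stay a fixed distance apart under every relabeling. Yet, at the sizes in part (a), their report laws are within $nm\eta$ in total variation, since each perturbation changes the conditional law of a cell by at most $\eta/2$. Well-separated class profiles therefore do not make identification uniformly stable at these sizes.

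### 3.3 Unrestricted ties

**Example 3 (Signed permutations).** Let $L\ge3$, and let $\rho$ have distinct positive entries. For $\varepsilon=\pm1$, the row classes are the elements of
$$\mathcal R_\varepsilon=\Bigl\{(\gamma,x)\in S_L\times\{\pm1\}^L:\ \prod_\ell x_\ell=\varepsilon\operatorname{sgn}\gamma\Bigr\},$$
with equal proportions. Here $S_L$ is the symmetric group, so $K=2^{L-1}L!$. The block of row class $(\gamma,x)$ and column class $\ell$ has color $(\gamma(\ell),x_\ell)$.

**Proposition 3 (Identifiability under arbitrary ties).** *Suppose Assumption 1 holds, and let*
$$h_r(q)=\tfrac12\,q\,\bigl[1+\max\{3,\min(r,q)\}\bigr].$$

*(a) The set $\Theta_r(K,L)$ is identifiable whenever $n\ge h_r(K)$ and $m\ge h_r(L)$. In particular, $K(K+1)/2$ rows and $L(L+1)/2$ columns suffice for $r=\infty$ and $K,L\ge3$.*

*(b) The two parameter values of Example 3 belong to $\Theta_\infty(K,L)$ and are inequivalent. They have the same report law for every $n$ whenever $m<L(L+1)/2$.*

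The threshold in part (b) is $L+\binom L2$. The sign constraint is invisible until every column class has appeared, which takes $L$ columns. Relating it to the ordering of the proportions takes another $\binom L2$. The proof is in Section A.5, and the two parts give the following exact count.

**Corollary 1 (Number of columns).** *Let $L\ge3$. Under Assumption 1, the least $m$ such that, for every $K$, the set $\Theta_\infty(K,L)$ is identifiable at size $n\times m$ for all sufficiently large $n$ is $L(L+1)/2$.*

## 4 Discussion

The assumption of distinct blocks in CGLBM can be relaxed to three blocks per distribution at the cost of two more rows and two more columns. It cannot be relaxed to four at any fixed matrix size. By Lemma 1, these limits are the same for every design satisfying Assumption 1, so lowering a detection limit does not remove the examples. Neither does observing independent matrices of the same size.

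The results concern equality of laws for known class numbers and do not give estimation rates. The constant 61 has not been optimized. For fixed $r\ge6$ and $K=L\ge4$, Propositions 2 and 3 place the smallest square size between $\lfloor K/2\rfloor$ and $\lceil(r+1)K/2\rceil$, and we have not determined the leading constant. Example 3 uses many more row classes than column classes, so it does not show that quadratic size is needed when $K$ and $L$ are comparable.

# Supplementary Appendix

## A Supporting results for Sections 2 and 3

### A.1 Proof of Lemma 1

The law of $\mathbf C$ determines those of $\mathbf Y$ and $\mathbf D$. For the converse, Proposition 1 of Fang et al. (2026) states that, for fixed class numbers, positive variances, and a design satisfying Assumption 1, equal report laws imply equal laws of $\mathbf Y$. It does not require distinct blocks. The density of $\mathbf Y$ is the finite sum
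$$\sum_P\Pr(\mathbf C=P)\prod_{i,j}\phi_{P_{ij}}(y_{ij}),$$
where $\phi_a$ is the Gaussian density with color $a$. Distinct Gaussian densities are linearly independent (Teicher, 1963; Fang et al., 2026, Section A.2), and hence so are their tensor products. The density therefore determines every $\Pr(\mathbf C=P)$. $\square$

### A.2 Patterns and a matching lemma

A *pattern* $P$ is a finite matrix of colors. An *occurrence* of $P$ in $A$ is a pair of label vectors $(z,w)$, with repetitions allowed, such that $A_{z_iw_j}=P_{ij}$ for all $i,j$. The upper left corner of $\mathbf C$ equals $P$ with probability
$$p_\theta(P)=\sum_{\text{occurrences }(z,w)}\ \prod_i\pi_{z_i}\prod_j\rho_{w_j}.$$
Suppose $\theta$ and $\tilde\theta$ have the same report law at size $n\times m$. By Lemma 1, $p_\theta(P)=p_{\tilde\theta}(P)$ for every pattern of at most that size. In particular, such a pattern occurs in $A$ if and only if it occurs in $\tilde A$.

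An *isomorphism* of arrays is a pair of row and column permutations that preserves colors. A row *separates* two columns if its entries in them differ. By Assumption 3, one row suffices to separate two given columns, and two rows suffice to separate three columns pairwise.

A row of $P$ is *pinned* to $k$ in $A$ if $P$ occurs and every occurrence gives that row the label $k$. Repeating the row then multiplies $p_\theta(P)$ by $\pi_k$, because deleting either copy from an occurrence leaves an occurrence of $P$. All these terms also apply with rows and columns exchanged.

The next lemma rests on a version of the support bound for tables with vanishing margins (Kahle, 2010).

**Lemma 2 (Matching from low-order margins).** *Let $\theta,\tilde\theta\in\Theta_r(K,L)$ with $r<2^d$, and let $W$ and $\tilde W$ have laws $\rho$ and $\tilde\rho$. Suppose a map $s:[K]\to[K]$ satisfies $\tilde\pi_{s(k)}=\pi_k$ for all $k$. Suppose also that, for some $k_0$ and all $k_1,\ldots,k_d$, the vectors*
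$$(A_{k_iW})_{i=0}^d\qquad\text{and}\qquad(\tilde A_{s(k_i)\tilde W})_{i=0}^d$$
*have the same law. Then $\theta\sim\tilde\theta$.*

**Proof.** Let $\Delta$ be the difference between the laws of $(A_{kW})_{k\in[K]}$ and $(\tilde A_{s(k)\tilde W})_{k\in[K]}$, and suppose $\Delta\ne0$. Choose an atom of $\Delta$ and keep the atoms that agree with it in coordinate $k_0$. There are at most $2r<2^{d+1}$ of them. While several remain, choose a coordinate in which they are not all equal and keep those with a least frequent value. Each step at least halves their number, so one atom remains after at most $d$ steps. The margin of $\Delta$ on $k_0$ and the chosen coordinates is then nonzero, contrary to the hypothesis.

Thus $\Delta=0$. If $s(k)=s(k')$, then rows $k$ and $k'$ of $A$ agree, so $s$ is a permutation. Both laws now have $L$ distinct atoms, with masses $\rho_\ell$ and $\tilde\rho_\ell$. Matching these atoms gives the column permutation. $\square$

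### A.3 Proof of Proposition 1

**Necessity.** For $r\ge4$, apply Proposition 2(a), proved independently below, with $K$ large. For $r\le3$, by transposition it suffices to give inequivalent values with the same law for $m=r$ and every $n$.

For $r=1$, take equal proportions and the arrays
$$\begin{pmatrix}a&b\\c&d\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a&d\\c&b\end{pmatrix}$$
with four different colors. A single column of $\mathbf C$ has the same law under both, but $a$ and $b$ share a row only in the first.

For $r=2,3$, use Example 1. Each color occurs once in every column, so both values belong to $\Theta_r(r+1,r)$. An equivalence would satisfy $s(k)+t(\ell)=k+\ell$, so $t$ would be a translation modulo $r+1$ that preserves $\{0,\ldots,r-1\}$. Such a translation fixes the remaining residue and is the identity. Since $\rho$ differs from its reversal, the values are inequivalent.

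The row labels are uniform, so the law of $\mathbf C$ depends on $\rho$ only through the joint law of the differences $W_j-W_1$ modulo $r+1$. Its Fourier coefficients are
$$\prod_{j=1}^r\hat\rho(u_j),\qquad u_1+\cdots+u_r=0,$$
where $\hat\rho$ is the characteristic function of $\rho$ on $\mathbb Z_{r+1}$. Reversing $\rho$ negates the differences and conjugates these coefficients, so it suffices to show that they are real. For $r=2$, they equal $|\hat\rho(u_1)|^2$. For $r=3$, we have $\hat\rho(2)=\frac16-\frac12+\frac13=0$. The only triples from $\{0,1,3\}$ with sum zero modulo four are $(0,0,0)$ and the permutations of $(0,1,3)$. Their coefficients are $1$ and $|\hat\rho(1)|^2$.

**Sufficiency.** Let $r\le3$, and let $\theta,\tilde\theta\in\Theta_r(K,L)$ give the same probability to every pattern of size at most $(r+1)\times(r+1)$. Call a row or column *simple* if it has no repeated color. Up to transposition, there are three cases.

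*Case 1: $A$ has a simple row $e$ and a simple column $f$.* This includes $r=1$.

Let $B$ be a $K\times L$ array with $B_{uv}=A_{ef}$. Call $(k,\ell)$ a *witness* against $(u,v)$ if the subarray of $A$ on rows $e,k$ and columns $f,\ell$ has no occurrence in $B$ sending $(e,f)$ to $(u,v)$. If there is no witness, then column $v$ of $B$ contains the $K$ colors of column $f$, and row $u$ contains the $L$ colors of row $e$. Matching these colors defines permutations $s,t$. The absence of a witness gives $B_{s(k)t(\ell)}=A_{k\ell}$ for all $k,\ell$. Hence either there is a witness, or an isomorphism sends $(e,f)$ to $(u,v)$.

At most $r$ blocks of $\tilde A$ have color $A_{ef}$. If each had a witness against it, the subarray of $A$ on $e$, $f$, and one witness for each would not occur in $\tilde A$. Its size is at most $(r+1)\times(r+1)$, which is impossible. After relabeling, we may thus assume $\tilde A=A$.

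Let $G$ be the automorphism group of $A$. Only the identity fixes $(e,f)$, so its orbit consists of $|G|$ blocks. At most $r-|G|$ other blocks have color $A_{ef}$. Let $P$ be the subarray on $e$, $f$, and one witness against each of these other blocks. Enlarge $P$ by any $|G|$ or fewer rows and columns of $A$, with repetitions allowed. The size remains at most $(r+1)\times(r+1)$.

Every occurrence of the enlarged pattern sends $(e,f)$ to its image under a unique $g\in G$. The images of $e$ and $f$ are simple, so the occurrence agrees with $g$ everywhere. Write $\xi=(\pi,\rho)$, and let $M_0(\xi)$ be the product of the proportions of the rows and columns of $P$. We obtain
$$\sum_{g\in G}(M_0F)(\xi\circ g)=\sum_{g\in G}(M_0F)(\tilde\xi\circ g)$$
for every monomial $F$ of degree at most $|G|$, and hence for every polynomial of degree at most $|G|$. If $F$ is $G$-invariant, dividing by the same identity for $F=1$ gives $F(\xi)=F(\tilde\xi)$.

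We finish with the usual argument for Noether's degree bound. Choose a linear form $\psi$ that is injective on the union of the orbits of $\xi$ and $\tilde\xi$. The invariants $\sum_g\psi(\xi\circ g)^j$, $1\le j\le|G|$, determine the multiset $\{\psi(\xi\circ g)\}$ by Newton's identities. The two orbits therefore coincide, and $\theta\sim\tilde\theta$.

*Markers.* In the remaining cases $r\in\{2,3\}$. If row $k$ of $A$ repeats a color $a$, it is the first row of a subarray
$$\begin{pmatrix}a&a\\b&c\end{pmatrix},\qquad b\ne c.$$
This pattern also occurs in $\tilde A$. Since $r\le3$, each array has exactly one row containing $a$ at least twice. Let $s(k)$ be that row of $\tilde A$.

For $r=3$, let the *marker* of $k$ be the displayed subarray. For $r=2$, let it be a single entry $a$, since $a$ then occurs in no other row. In both cases the marker has size $(r-1)\times(r-1)$, and its first row is pinned to $k$ in $A$ and to $s(k)$ in $\tilde A$. Repeating that row shows that $\tilde\pi_{s(k)}=\pi_k$. Likewise, a column $\ell$ that is not simple has a marker and an image $t(\ell)$ with $\tilde\rho_{t(\ell)}=\rho_\ell$.

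*Case 2: $A$ has no simple row and no simple column.* For any $k,\ell$, take the subarray on all rows and columns of their two markers. Each of its dimensions is at most $2r-2\le r+1$, so it occurs in $\tilde A$. Hence $\tilde A_{s(k)t(\ell)}=A_{k\ell}$. Assumption 3 makes $s$ and $t$ injective, and $\theta\sim\tilde\theta$.

*Case 3: $A$ has no simple row but has a simple column $f$.* We show that each of the following conditions implies $\theta\sim\tilde\theta$, and then that one of them holds.

(i) For every $k$, the color $A_{kf}$ occurs only in row $k$ of $A$ and only in row $s(k)$ of $\tilde A$.

(ii) Some subarray $P$ of $A$, of size at most $(r-1)\times r$, includes column $f$, and this column of $P$ is pinned in both arrays.

Under (i), condition on the first column of $\mathbf C$ beginning with $A_{k_0f},A_{k_1f},A_{k_2f}$. This fixes the first three row labels as $k_i$ under $\theta$ and as $s(k_i)$ under $\tilde\theta$. The label of the second column is independent of this event. Its entries therefore give the hypothesis of Lemma 2 with $d=2$.

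Under (ii), let $\tilde f$ be the pinned column in $\tilde A$. Condition on $P$ and read one further row in the pinned column. This shows that $A_{Zf}$ and $\tilde A_{\tilde Z\tilde f}$ have the same law, where $Z$ and $\tilde Z$ have laws $\pi$ and $\tilde\pi$. That law has $K$ atoms. Hence $\tilde f$ is simple, and a permutation $s'$ satisfies $\tilde A_{s'(k)\tilde f}=A_{kf}$ and $\tilde\pi_{s'(k)}=\pi_k$.

Let $k_0$ be a row of $P$. Condition on $P$ and on two further rows having colors $A_{k_1f},A_{k_2f}$ in the pinned column. This fixes three row labels as $k_i$ under $\theta$ and as $s'(k_i)$ under $\tilde\theta$. One further column gives the hypothesis of Lemma 2 for $s'$, with $d=2$. The total size is at most $(r+1)\times(r+1)$.

It remains to establish (i) or (ii). Put
$$E_k=\{\ell:A_{k\ell}=A_{kf}\},\qquad\tilde E_k=\{\ell:\tilde A_{s(k)\ell}=A_{kf}\}.$$
We claim that $|E_k|=|\tilde E_k|$. The marker of $k$ enlarged by column $f$ occurs in $\tilde A$, so both sets are nonempty. If either has at least two elements, enlarge an occurrence of the marker in that array by two of these columns and a row separating them. The resulting $r\times(r+1)$ pattern occurs in the other array, so the other set has at least two elements. If either has three elements, then $r=3$. Their row and two separating rows form a $3\times3$ pattern, which forces all three appearances of the color in the other array into one row. This proves the claim.

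If some $|E_k|=1$, the marker of $k$ enlarged by column $f$ satisfies (ii). If every $|E_k|=r$, then (i) holds. Otherwise $r=3$, every $E_k$ has at least two elements, and $E_k=\{f,f'\}$ for some $k$. Choose a row $k'$ separating $f$ and $f'$, and choose $f''\in E_{k'}\setminus\{f\}$. Then $f''\ne f'$, and the subarray on rows $k,k'$ and columns $f,f',f''$ is
$$\begin{pmatrix}a&a&d\\b&c&b\end{pmatrix},\qquad d\ne a,\quad c\ne b.$$
In either array, its first row is pinned to the unique row that repeats $a$, and its second row is pinned to the unique row that repeats $b$. The former row contains $a$ exactly twice, which fixes the first two columns as a set. The second row fixes their order. Hence (ii) holds. $\square$

### A.4 Proof of Proposition 2

**Part (a).** A color containing $*$ occurs at most four times, and every other color occurs twice. Classes in different groups have different colors. The two classes in one group differ wherever a bit appears. Both values thus belong to $\Theta_4(K,K)$.

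Join row group $i$ to column groups $i$ and $i+1$. This gives a cycle with $2q$ edges. An equivalence must preserve the group indices, so it adds a bit $u_i$ within each row group and a bit $v_j$ within each column group. It requires
$$u_i+v_j=\mathbb I\{i=j=0\}\qquad\text{on every edge }(i,j).\tag{A1}$$
Summing over the cycle gives $0=1$ modulo two. The values are therefore inequivalent.

Now let $\min(n,m)<q$, and condition on the group indices of all sampled rows and columns. Some vertex of the cycle is absent. The other vertices form a path, on which (A1) has a solution. The sampled bits are independent and uniform, so adding this solution preserves their law. It also transforms the color matrix for $\varepsilon=0$ into that for $\varepsilon=1$. Lemma 1 completes the proof.

**Part (b).** Let $\theta,\tilde\theta\in\Theta_5(K,L)$ have the same report law at the stated size.

Suppose first that every row $k$ of $A$ contains some color at least three times. Take three such columns, row $k$, and at most two rows separating those columns. No color can occur three times in two different rows. This pattern therefore pins row $k$ in both arrays, and repeating the row shows that the two proportions agree. Combining four such patterns pins any four rows within size $12\times12$. One further column gives the hypothesis of Lemma 2 with $d=3$. The same argument applies if every column contains some color at least three times.

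We may now assume that some row $e$ and some column $f$ of $A$ contain each color at most twice. Partition the rows into *units* by their color in column $f$, and the columns into units by their color in row $e$. Each unit has one or two elements. Call a block $(u,v)$ of $\tilde A$ a *candidate* if its color is $A_{ef}$. There are at most five candidates.

Assume $\theta\not\sim\tilde\theta$. We first find an obstruction for each candidate, and then combine the obstructions into a quantity that the two laws must share.

*Step 1: An obstruction for each candidate.* Suppose column $v$ of $\tilde A$ and column $f$ of $A$ have different multisets of colors. Both have $K$ entries, so the color of some row unit $T$ occurs fewer than $|T|$ times in column $v$. Mark $T$ as *special*. If instead rows $u$ and $e$ have different multisets, mark a column unit in the same way. Call these candidates *deficient*.

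For any other candidate, column $v$ and row $u$ partition the classes of $\tilde A$ into corresponding units of the same sizes. For each unit of size two, encode the two bijections onto its counterpart by a bit. Consider two kinds of constraints on these bits:

- A *block constraint* requires the bijections to preserve all colors on $T\times S$, for a row unit $T$ and a column unit $S$.
- A *proportion constraint* requires the bijection on one unit to preserve the class proportions.

These constraints have no common solution, because $\theta\not\sim\tilde\theta$.

Each constraint involves at most two bits. Its solution set is empty or a coset of the group of swaps preserving the colors or proportions concerned. The only subgroup of $\mathbb Z_2^2$ that is not a product of subgroups is the diagonal. Hence a constraint is either impossible, a possibly empty list of prescriptions of single bits, or an equation for the sum of two bits. Call the last kind a *link*. For a link, the two $2\times2$ subarrays have the form $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ with $a\ne b$, up to swaps. A link therefore holds as soon as the color of one of its four blocks is preserved.

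The links and at most two other constraints already have no common solution. This is clear if the links are inconsistent or a constraint is impossible. Otherwise the links leave one free bit in each connected component of the graph they form, and two prescriptions must give opposite values to one free bit.

Select these at most two constraints and mark their units as special. For every selected proportion constraint and every bijection violating it, record a pair $(h,c)$. Here $h$ is a class in the unit, and $c$ is the proportion of its image, chosen to differ from the proportion of $h$. Over all candidates there are at most ten special row units, ten special column units, and twenty recorded pairs.

*Step 2: A quantity determined by the law.* Let $P$ be the subarray of $A$ on the following rows and the analogous columns:

- row $e$ and one representative of each row unit of size two;
- all rows in special row units;
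- one separating row for each special column unit of size two.

Each special row unit adds at most one row to the representatives. Thus $P$ has at most $K/2+21$ rows and, likewise, at most $L/2+21$ columns.

For an occurrence $o=(z,w)$ of $P$ and a row $h$ of $P$, let $\lambda_h(o)$ be the total proportion of row classes whose entries in the columns $w$ equal row $h$ of $P$. Define $\lambda_h(o)$ analogously for a column. Set
$$\Psi(\theta)=\sum_{o=(z,w)}\ \prod_i\pi_{z_i}\prod_j\rho_{w_j}\prod_{\text{recorded }(h,c)}\{\lambda_h(o)-c\}^2,$$
and define $\Psi(\tilde\theta)$ using the occurrences in $\tilde A$.

Expand the last product into monomials in the $\lambda_h$, of degree at most 40. The weighted sum of one monomial is the probability of an event for $\mathbf C$. In this event the corner equals $P$, and at most 40 further rows and columns repeat specified rows and columns of $P$. Entries where a further row meets a further column are unrestricted. The event fits within the stated size, so $\Psi(\theta)=\Psi(\tilde\theta)$.

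*Step 3: Evaluation.* At the identity occurrence in $A$, every row $h$ in a special unit has $\lambda_h=\pi_h$. Indeed, column $f$ determines the unit, and the separating column determines its member. The same holds for columns. This occurrence contributes a positive term, so $\Psi(\theta)>0$.

Any occurrence in $\tilde A$ sends $(e,f)$ to a candidate. It is injective on each special unit because of the separating rows and columns, so the candidate is not deficient. The images of the representatives determine bijections on all units, and the occurrence agrees with these bijections on the special units. All links hold, since $P$ contains one block of each. All selected block constraints hold, since $P$ contains all their blocks.

A selected proportion constraint must therefore fail. For the corresponding recorded pair $(h,c)$, the image of $h$ has proportion $c$. It is the only class counted in $\lambda_h(o)$, by the argument used for the identity occurrence. Thus every term of $\Psi(\tilde\theta)$ vanishes, a contradiction. $\square$

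### A.5 Proof of Proposition 3

**Part (a).** Let $\theta,\tilde\theta\in\Theta_r(K,L)$ have the same report law. Take label vectors $z,w$, of lengths at most $n,m$, that use every class, and put $P=(A_{z_iw_j})$. This pattern has $K$ distinct rows and $L$ distinct columns. Any occurrence in a $K\times L$ array therefore has the form $(s\circ z,t\circ w)$ for an isomorphism $(s,t)$. Since $P$ occurs in $\tilde A$, we may relabel so that $\tilde A=A$.

Let $G$ be the automorphism group and write $\xi=(\pi,\rho)$. Then
$$p_\theta(P)=\prod_k\pi_k\prod_\ell\rho_\ell\,\sum_{g\in G}M(\xi\circ g),$$
where the exponent of each class in the monomial $M$ is one less than its count in $z$ or $w$. The choice $M=1$ shows that the prefactors for $\theta$ and $\tilde\theta$ agree. Consequently,
$$\sum_{g\in G}F(\xi\circ g)=\sum_{g\in G}F(\tilde\xi\circ g)\tag{A2}$$
for every polynomial $F$ of degree at most $n-K$ in the row variables and at most $m-L$ in the column variables.

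Rows in one $G$-orbit contain the same colors, so a row orbit $O$ has at most $\min(r,K)$ elements. The definition of $h_r$ gives
$$|O|\le K\le n-K,\qquad\sum_{\text{row orbits }O}\binom{|O|}2\le n-K,$$
and the analogous bounds hold for columns. Apply (A2) to the first $|O|$ power sums on each orbit $O$. By Newton's identities, $\tilde\xi$ is a rearrangement of $\xi$ within each orbit.

Now apply (A2) to
$$F(v)=\prod_O\ \prod_{\substack{i,j\in O\\ \xi_j>\xi_i}}(v_i-\xi_j),$$
where $O$ ranges over row and column orbits. Its degrees are admissible, and $F(\xi)\ne0$. If $v$ rearranges $\xi$ within each orbit and $F(v)\ne0$, then $v_i\le\xi_i$ for every $i$. The coordinate sums agree, so $v=\xi$. The left side of (A2) is therefore a positive multiple of $F(\xi)$. The right side is then nonzero, which forces $\tilde\xi\circ g=\xi$ for some $g\in G$. Hence $\theta\sim\tilde\theta$.

**Part (b).** Each row of the array determines $(\gamma,x)$, and its $L$ entries are distinct. Assumption 3 therefore holds. The entries of $\rho$ are distinct, so an equivalence would fix every column class. It would then give $\mathcal R_+=\mathcal R_-$, whereas these sets are disjoint.

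Fix an $n\times m$ pattern $P$. For $w\in[L]^m$, let
$$\delta_w=\Pr\nolimits_{+}(\mathbf C=P\mid\mathbf W=w)-\Pr\nolimits_{-}(\mathbf C=P\mid\mathbf W=w).$$
This number does not depend on $\rho$. If $w$ omits a class $\ell$, changing the sign of $x_\ell$ maps $\mathcal R_+$ onto $\mathcal R_-$ and preserves the entries in the columns $w$. Hence $\delta_w=0$. For $\tau\in S_L$, the map $(\gamma,x)\mapsto(\gamma\circ\tau,x\circ\tau)$ sends $\mathcal R_\varepsilon$ onto $\mathcal R_{\varepsilon\operatorname{sgn}\tau}$. Hence $\delta_{\tau\circ w}=(\operatorname{sgn}\tau)\,\delta_w$.

The difference of the two probabilities of $P$ is
$$H(\rho)=\sum_{w\in[L]^m}\delta_w\prod_{j=1}^m\rho_{w_j}.$$
Regard $H$ as a polynomial of degree at most $m$ in $L$ unconstrained variables. The first property makes it divisible by every $\rho_\ell$, and the second makes it alternating. It is therefore divisible by
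$$\prod_{\ell=1}^L\rho_\ell\prod_{\ell<\ell'}(\rho_\ell-\rho_{\ell'}),$$
which has degree $L(L+1)/2$. If $m<L(L+1)/2$, then $H=0$ for every $n$ and every $P$. By Lemma 1, the report laws agree. $\square$
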